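\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\ui}{\mathbf{i}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the essential spectral equivalence of Toeplitz and $\tau$ matrices for a zero of order other than $3,7,11,\ldots$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be an even function comparable to $|t|^\theta$ on $[-\pi,\pi]$, let $T_n(f)$ be its Toeplitz matrix, and let $\tau_n(f)$ be the sine transform preconditioner obtained by sampling $f$. A theorem of Noutsos, Serra-Capizzano and Vassalos states that the eigenvalues of $\tau_n^{-1}(f)T_n(f)$ stay in a fixed positive interval, apart from a bounded number of large outliers when $\theta>2$. In this note we give a short proof based only on Parseval's identity, the Cauchy--Schwarz inequality and the min-max principle. It yields the lower bound for every $\theta\ge0$, and the upper bound, with exactly $2\lfloor(\theta+1)/4\rfloor$ unbounded eigenvalues, for every $\theta\ge 0$ other than $3,7,11,\ldots$. These orders have to be excluded: we prove that for them the number of outliers grows like $\log n$, so that the original statement is false there.
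\end{abstract}

\section{Introduction}

We are concerned with the preconditioning of the ill conditioned Toeplitz matrices
\[
T_n(f)=(a_{j-k})_{j,k=1}^n,\qquad a_l=\frac1{2\pi}\int_{-\pi}^{\pi}f(t)e^{-\ui lt}\,dt,
\]
where $f$ is even and comparable to $|t|^\theta$ on $[-\pi,\pi]$, with $\theta\ge0$. The preconditioner $\tau_n(f)$ has the discrete sine vectors as eigenvectors and equispaced samples of $f$ as eigenvalues. Bounds on the spectrum of $\tau_n^{-1}(f)T_n(f)$ control the convergence of the preconditioned conjugate gradient method.

Even orders $\theta$ were treated by Di Benedetto \cite{DB}, and real orders by Noutsos, Serra-Capizzano and Vassalos. Their main result \cite[Theorem 4.1]{NSV}\footnote{All our references to \cite{NSV} concern the arXiv text. We have not consulted the journal version.} makes three assertions, each uniform in $n$:
\begin{itemize}
\item[(i)] for every $\theta\ge0$, the eigenvalues are bounded away from zero;
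\item[(ii)] for $0\le\theta\le2$, they are bounded above;
\item[(iii)] for $\theta>2$, all but a bounded number of them are bounded above.
\end{itemize}
In \cite{NSV}, assertion (ii) is derived from the even orders through block Toeplitz matrices, Schur complements, repeated bisection of the exponent and a density argument. Assertion (iii) rests on a chain of four preconditioners and a general theorem on such chains. For (i), a quadrature argument is outlined and the estimate is referred to an analogous lemma in another paper. The later work \cite{HLNS} describes (i) as still unclear.

Short arguments are available for some orders below two. Huang, Lin, Ng and Sun \cite{HLNS} locate the spectrum in $(1/2,3/2)$ for a related preconditioner, the natural $\tau$ matrix of a discretized Riesz derivative of order in $(1,2)$. The inequality \cite[(3.2)]{W} of Wszo\l a, which comes from Jensen's operator inequality, gives (ii) for $0<\theta<2$. The continuous counterpart of the problem is the comparison of the restricted and the spectral fractional Laplacian, studied by Musina and Nazarov \cite{MN,N}. There the two form domains coincide for $0<\theta<3$ and differ for $\theta\ge3$.

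Here we prove (i) and (ii) in full, and (iii) for all $\theta\notin\{3,7,11,\ldots\}$. The proof has two ingredients, each a single application of the Cauchy--Schwarz inequality: one gives (i), and the other gives (ii) and (iii) together. None of the results above is used, not even for even orders. The same computation shows that \emph{assertion {\rm(iii)} is false for $\theta=3,7,11,\ldots$}. In particular, the remark in \cite[\S1]{BEV} that no outliers occur for $\theta\in[0,3]$ is correct except at $\theta=3$.

In \S\ref{sec:prel} we fix the notation, and in \S\ref{sec:tools} we prove the two inequalities. The theorem is stated and proved in \S\ref{sec:main}. We compare it with the experiments of \cite{NSV} in \S\ref{sec:num}, and \S\ref{sec:final} contains some final comments.

\section{Preliminaries}\label{sec:prel}

We write $A\lesssim B$ if $A\le CB$ with a constant that depends only on the fixed functions and exponents involved, and never on $n$. We write $A\asymp B$ if $A\lesssim B\lesssim A$. As in \cite{NSV}, an even measurable function $f$ has a \emph{single zero of order $\theta$ at zero} if $f(t)\asymp|t|^\theta$ on $[-\pi,\pi]$. For $\theta=0$ this means $f\asymp1$. With $N=n+1$ and $t_k=k\pi/N$, the preconditioner is
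\[
\tau_n(f)=S_n\,\mathrm{diag}\big(f(t_1),\ldots,f(t_n)\big)\,S_n,\qquad
S_n=\sqrt{2/N}\,\big(\sin jt_k\big)_{j,k=1}^n .
\]
The matrix $S_n$ is symmetric and orthogonal. We denote the eigenvalues of $\tau_n^{-1}(f)T_n(f)$ by $\lambda_1\ge\cdots\ge\lambda_n$.

\begin{definition}
The sequences $\{\tau_n(f)\}_n$ and $\{T_n(f)\}_n$ are essentially spectrally equivalent if there are $c,C>0$ and $m\ge0$, independent of $n$, such that $\lambda_n\ge c$ and $\lambda_j\le C$ for $j>m$. They are spectrally equivalent if one can take $m=0$.
\end{definition}

For $x\in\R^n$, let $|x|$ be the Euclidean norm, $\hat x=S_nx$, and $p_x(t)=\sum_{j=1}^nx_je^{\ui jt}$. Then $\hat x_k=\sqrt{2/N}\,\mathrm{Im}\,p_x(t_k)$ and
\begin{equation}\label{forms}
x^TT_n(f)x=\frac1\pi\int_0^\pi f(t)|p_x(t)|^2\,dt,\qquad
x^T\tau_n(f)x=\sum_{k=1}^nf(t_k)\,\hat x_k^2 .
\end{equation}
We put $\|u\|^2=\frac1\pi\int_0^\pi|u|^2$, so that $\|p_x\|=|x|$.

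Both forms in (\ref{forms}) are linear and monotone in $f$. By the min-max principle, replacing $f$ by a comparable function therefore changes each $\lambda_j$ by a factor bounded above and below, and we may choose any convenient symbol of order $\theta$. Our usual choice is $\omega^\theta$, where
\[
\omega(t)=|1-e^{\ui t}|=2|\sin(t/2)|,\qquad 2t/\pi\le\omega(t)\le t\quad(0\le t\le\pi).
\]
With $\omega_k=\omega(t_k)$, its Rayleigh quotient is
\[
Q_\theta(x)=\|\omega^{\theta/2}p_x\|^2\Big/\sum_{k=1}^n\omega_k^\theta\,\hat x_k^2 ,
\]
which makes sense for all $\theta>-1$. Finally, the discrete Laplacian $L=\mathrm{tridiag}(-1,2,-1)$ equals $\tau_n(\omega^2)$, and multiplying $p_x$ by $\omega^2=2-e^{\ui t}-e^{-\ui t}$ gives
\begin{equation}\label{boundary}
\omega^2p_x=p_{Lx}-x_1-x_ne^{\ui Nt}.
\end{equation}

\section{Tools}\label{sec:tools}

The ideas behind our tools are classical. For the lower bound we use the description of fractional Sobolev norms by finite differences \cite{T}. The outcome is a weighted sampling inequality of Marcinkiewicz--Zygmund type; see \cite{MT} for the general theory. For the upper bound we commute a power weight with a singular kernel and estimate the remainder by Schur's test, as in the work of Hardy and Littlewood \cite{HL} and Stein \cite{St}. Everything we need is proved below.

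\subsection{A sampling inequality}

The point of the first lemma is that its constant does not depend on the step $m$.

\begin{lemma}\label{lem:sampling}
Let $m,d\ge1$ be integers and $g(t)=\omega(mt)^{2d}$. Then $x^T\tau_n(g)x\le2(d+1)\,x^TT_n(g)x$ for all $x\in\R^n$.
\end{lemma}

\begin{proof}
Let $q(t)=(1-e^{\ui mt})^dp_x(t)=\sum_jq_je^{\ui jt}$, so that $|q|^2=g|p_x|^2$ is even. The indices of the nonzero $q_j$ lie in the $d+1$ blocks $\{lm+1,\ldots,lm+n\}$, $0\le l\le d$, and a residue class modulo $2N$ meets each block at most once. By (\ref{forms}), the discrete Parseval identity and the Cauchy--Schwarz inequality,
\[
x^T\tau_n(g)x\le\frac1N\sum_{k=-n}^{N}|q(t_k)|^2
=2\sum_{r=1}^{2N}\Big(\sum_{j\equiv r\ (\mathrm{mod}\ 2N)}q_j\Big)^2
\le2(d+1)\sum_jq_j^2 .
\]
The last sum is $\|q\|^2=x^TT_n(g)x$.
\end{proof}

\subsection{Moving the weight}

Let $\phi_k$ be the polynomial $p_x$ of the $k$th column $x$ of $S_n$. This column satisfies $Lx=\omega_k^2x$, $x_1=\sqrt{2/N}\,\omega_k\cos(t_k/2)$ and $x_n=-(-1)^kx_1$. Hence (\ref{boundary}) gives
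\begin{equation}\label{phi}
\phi_k=\frac{\omega_k^{3/2}\,\gamma_k}{\omega^2-\omega_k^2},\qquad
\gamma_k(t)=\rho_k\big((-1)^ke^{\ui Nt}-1\big),\qquad
\rho_k=\sqrt{\frac2{N\omega_k}}\,\cos\frac{t_k}2 .
\end{equation}
Since $N\omega_k\ge2k$, we have $|\gamma_k|\le2/\sqrt k$. For a measurable function $\kappa$ on $(0,\infty)$ and $b\in\R^n$, define
\[
K_\kappa b(t)=\frac1{\sqrt{\omega(t)}}\sum_{k=1}^nb_k\,\gamma_k(t)\,\kappa\Big(\frac{\omega(t)}{\omega_k}\Big),\qquad 0<t<\pi .
\]
Given $x\in\R^n$ and $s\in\R$, put $b_k=\omega_k^s\hat x_k$. Then $\omega^sp_x=\sum_kb_k(\omega/\omega_k)^s\phi_k$. Subtracting $p_{S_nb}=\sum_kb_k\phi_k$ and using (\ref{phi}), we obtain
\begin{equation}\label{split}
\omega^sp_x=p_{S_nb}+K_{\kappa_s}b,\qquad \kappa_s(r)=\sqrt r\;\frac{r^s-1}{r^2-1}.
\end{equation}
The first term has norm exactly $|b|$. In the second, the singularity at $r=1$ has cancelled, and we set $\kappa_s(1)=s/2$.

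\begin{lemma}\label{lem:schur}
If $|\kappa(r)|\lesssim\mu(r):=\min(r,1/r)^\varepsilon$ for some $\varepsilon>0$, then $\|K_\kappa b\|\lesssim|b|$ for all $b\in\R^n$.
\end{lemma}

\begin{proof}
We have $\int_0^\infty\mu(r)\,dr/r=2/\varepsilon$, and $\mu(r')\asymp\mu(r)$ when $r/2\le r'\le2r$. Comparing the $k$th term with the integral over $[k,k+1]$ gives
\[
\sum_{k=1}^n\frac{\mu(t/t_k)}k\lesssim\int_0^\infty\mu\Big(\frac{Nt}{\pi u}\Big)\frac{du}u=\frac2\varepsilon .
\]
Therefore, by the Cauchy--Schwarz inequality,
\[
|K_\kappa b(t)|^2\lesssim\Big(\sum_{k=1}^n|b_k|\frac{\mu(t/t_k)}{\sqrt{kt}}\Big)^2
\lesssim\sum_{k=1}^nb_k^2\,\frac{\mu(t/t_k)}t .
\]
The integral of the right-hand side over $t>0$ is $2|b|^2/\varepsilon$.
\end{proof}

\section{The spectrum of $\{\tau_n^{-1}(f)T_n(f)\}_n$}\label{sec:main}

Every $\theta\ge0$ can be written uniquely as
\[
\theta=4\nu+2s,\qquad \nu\in\{0,1,2,\ldots\},\qquad -\tfrac12<s\le\tfrac32 .
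\]
The orders $3,7,11,\ldots$ are those with $s=3/2$. For all other orders, $\nu=\lfloor(\theta+1)/4\rfloor$.

\begin{theorem}\label{th:main}
Let $f$ be even and measurable, with $f(t)\asymp|t|^\theta$ on $[-\pi,\pi]$ for some $\theta\ge0$. There are $c,C>0$, depending only on $f$, such that the following hold for all $n$ and $1\le j\le n$.
\begin{enumerate}
\item $\lambda_j\ge c$.
\item If $\theta\notin\{3,7,11,\ldots\}$, then $\lambda_j\le C$ for $j>2\nu$. Thus $\{\tau_n(f)\}_n$ and $\{T_n(f)\}_n$ are essentially spectrally equivalent for these orders, and spectrally equivalent for $0\le\theta<3$.
\item If $\theta\in\{3,7,11,\ldots\}$, then $\sqrt{\lambda_j}\ge c\,(\log n)/j-C$. Thus $\lambda_j\to\infty$ for every fixed $j$, and essential spectral equivalence fails. However, $\lambda_j\le C$ for $j>2\nu+2\log_2n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Steps a), b) and c) prove statements 1, 2 and 3, respectively. Steps a) and b) are the whole proof of the theorem of \cite{NSV} wherever it is true. Step c) concerns only the exceptional orders.

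\medskip\noindent
{\bf Proof of step a)\ } For $\theta=0$ we may take $f=1$, and both matrices are the identity. For $\theta>0$, fix an integer $d>\theta/2$ and consider the uniformly convergent series
\[
F(t)=\sum_{m\ge1}m^{-1-\theta}\,\omega(mt)^{2d}.
\]
Let $0<t\le\pi$. The terms with $m\le\pi/t$ have a sum comparable to $t^{2d}\sum_{m\le\pi/t}m^{2d-1-\theta}\asymp t^\theta$. The others contribute at most $4^d\sum_{m>\pi/t}m^{-1-\theta}\lesssim t^\theta$. So $F\asymp|t|^\theta$, and we may take $f=F$. Summing Lemma \ref{lem:sampling} over $m$ with the weights $m^{-1-\theta}$ gives $\lambda_n\ge1/(2d+2)$ for this symbol.

\medskip\noindent
{\bf Proof of step b)\ } From now on $f=\omega^\theta$. We may assume $n>2\nu$. Let $V$ be the space of vectors whose first $\nu$ and last $\nu$ entries vanish; it has codimension $2\nu$. If $x\in V$ and $0\le l<\nu$, then the first and last entries of $L^lx$ vanish. Hence (\ref{boundary}) gives $\omega^{2\nu}p_x=p_{L^\nu x}$. As $L^\nu$ multiplies $\hat x_k$ by $\omega_k^{2\nu}$, it follows that
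\begin{equation}\label{shift}
Q_\theta(x)=Q_{2s}(L^\nu x),\qquad 0\ne x\in V .
\end{equation}

Now suppose $s<3/2$. The function $\kappa_s$ is continuous on $(0,\infty)$. It is $O(r^{1/2}+r^{s+1/2})$ at zero and $O(r^{-3/2}+r^{s-3/2})$ at infinity. So Lemma \ref{lem:schur} applies with $\varepsilon=\min(\frac12,s+\frac12,\frac32-s)$, and (\ref{split}) shows that
\[
\sqrt{Q_{2s}(x)}=\frac{\|\omega^sp_x\|}{|b|}\le1+\frac{\|K_{\kappa_s}b\|}{|b|}\lesssim1,\qquad 0\ne x\in\R^n .
\]
By (\ref{shift}), $Q_\theta\lesssim1$ on $V$, and the min-max principle gives $\lambda_{2\nu+1}\lesssim1$.

\medskip\noindent
{\bf Proof of step c)\ } Let $s=3/2$, and let $\chi$ be the indicator function of $(1,\infty)$. We have $0\le\kappa_{3/2}(r)\le\sqrt r$ for $r\le1$, and $1-\kappa_{3/2}(r)=1/((1+r)(1+\sqrt r))$. Thus Lemma \ref{lem:schur} applies to $\kappa_{3/2}-\chi$. With $b_k=\omega_k^{3/2}\hat x_k$, identity (\ref{split}) now gives, uniformly in $n$ and $x\ne0$,
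\begin{equation}\label{critical}
\sqrt{Q_3(x)}=\frac{\|K_\chi b\|}{|b|}+O(1),\qquad
K_\chi b(t)=\frac1{\sqrt{\omega(t)}}\sum_{k:\ t_k<t}b_k\gamma_k(t).
\end{equation}

\emph{Many eigenvalues are large.} Put $m=j+2\nu$ and $R=\log(N/4)$. We may assume $R>\pi m$, since otherwise $(\log n)/j\lesssim1$ and there is nothing to prove. Let $\psi\ne0$ be a real linear combination of the functions $\sin(\pi u/R),\ldots,\sin(m\pi u/R)$ on $[0,R]$, extended by zero for $u>R$. In the norm $\|\cdot\|_2$ of $L^2(0,\infty)$, we have $\|\psi\|_2\ge\frac R{\pi m}\|\psi'\|_2$. Let $H_l=1+\frac12+\cdots+\frac1l$ and $H_0=0$, and define $b\in\R^n$ by
\[
b_{2l-1}=0,\qquad b_{2l}=(A_l-A_{l-1})/\rho_{2l},\qquad\text{where } A_l=\psi(H_l).
\]
Since $H_{l-1}\ge\log l$, we have $A_{l-1}=A_l=0$ for $l\ge N/4$. For $1\le l<N/4$ we have $t_{2l}<\pi/2$, so $\rho_{2l}^{-2}\le2\pi l$. By the Cauchy--Schwarz inequality on each interval $[H_{l-1},H_l]$,
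\[
|b|^2\le2\pi\sum_{l\ge1}l\,(A_l-A_{l-1})^2\le2\pi\|\psi'\|_2^2 .
\]
On $(t_{2l},t_{2l+2})$ the sum in (\ref{critical}) telescopes to $A_l(e^{\ui Nt}-1)$. On this interval $\omega\le t_{2l+2}$, and $|e^{\ui Nt}-1|^2$ has integral $4\pi/N$. Hence
\[
\|K_\chi b\|^2\ge\frac2\pi\sum_{l\ge0}\frac{A_l^2}{l+1}=\frac2\pi\|\tilde\psi\|_2^2 ,
\]
where $\tilde\psi$ is the step function equal to $\psi(H_l)$ on $[H_l,H_{l+1})$. These intervals have length at most one, so $\|\psi-\tilde\psi\|_2\le\|\psi'\|_2$. Consequently
\[
\|K_\chi b\|\ge\sqrt{\frac2\pi}\Big(\frac R{\pi m}-1\Big)\|\psi'\|_2\ge\frac1\pi\Big(\frac R{\pi m}-1\Big)|b| .
\]
The middle term is positive, so the linear map $\psi\mapsto b$ is injective. By (\ref{critical}), we have found a subspace of dimension $m$ on which $\sqrt{Q_3}\ge R/(\pi^2m)-O(1)$. It meets $L^\nu V$ in dimension at least $m-2\nu=j$. Now (\ref{shift}) and the max-min principle give
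\begin{equation}\label{growth}
\sqrt{\lambda_j}\ge\frac{\log(N/4)}{\pi^2(j+2\nu)}-O(1),
\end{equation}
which implies the stated lower bound.

\emph{Only logarithmically many are large.} Require that $\sum_{k<2^l}b_k\gamma_k$ vanish identically for $1\le l\le\log_2n$. Each $\gamma_k$ is a real combination of $1$ and $e^{\ui Nt}$, so these are at most $2\log_2n$ linear conditions on $b$. For $t\in(t_{2^l},t_{2^{l+1}})\cap(0,\pi)$ with $l\ge0$, only indices in $I_l=\{k\le n:2^l\le k<2^{l+1}\}$ then contribute to (\ref{critical}). Since $\sum_{k\in I_l}|\gamma_k|^2\le4$, we get $|K_\chi b(t)|^2\le\frac{2\pi}t\sum_{k\in I_l}b_k^2$ there. Also $K_\chi b=0$ on $(0,t_1)$. Integration gives $\|K_\chi b\|^2\le(2\log2)|b|^2$. By (\ref{critical}) and (\ref{shift}), $Q_\theta\lesssim1$ on a subspace of codimension at most $2\nu+2\log_2n$, and the min-max principle completes the proof.
\end{proof}

\medskip
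We add three remarks. First, (\ref{shift}) is the discrete form of a reduction used for fractional Laplacians; see the proof of \cite[Theorem 3]{N}. The logarithmic test functions in step c) are the usual ones for the failure of Hardy's inequality at its critical exponent.

Second, statement 3 conflicts with step b) of the proof in \cite{NSV}. The chain of preconditioners used there contains the product $\tau_n((2-2\cos t)^k)\,T_n(|t|^r)$, which in general is not symmetric. The multiple step theorem \cite[Theorem 3.1]{NSV} is proved for Hermitian positive definite matrices, so it does not apply to that chain.

Third, the precise number of outliers is asked for in \cite[\S6]{NSV}. The following complement shows that the number $2\nu$ in statement 2 is exact.

\begin{proposition}\label{prop:sharp}
Under the assumptions of Theorem {\rm\ref{th:main}}, if $\nu\ge1$, then $\lambda_{2\nu}\to\infty$ as $n\to\infty$.
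\end{proposition}

\begin{proof}
Take $f=\omega^\theta$ and suppose the claim is false. By the max-min principle, along a sequence of sizes $n\to\infty$ there are unit vectors $x$ in the span of the first $2\nu$ columns of $S_n$ with $Q_\theta(x)\lesssim1$. They satisfy $\|\omega^{\theta/2}p_x\|^2\lesssim N^{-\theta}$. Passing to a subsequence, we may assume that $(\hat x_1,\ldots,\hat x_{2\nu})$ tends to some $\alpha\ne0$. For noninteger $u>0$, (\ref{phi}) gives
\[
N^{-1/2}\phi_k(\pi u/N)\to\frac{\sqrt2\,k}{\pi}\,\frac{(-1)^ke^{\ui\pi u}-1}{u^2-k^2}.
\]
The substitution $t=\pi u/N$ and Fatou's lemma therefore yield
\[
\int_0^\infty u^\theta\Big(E_0(u)^2\sin^2\frac{\pi u}2+E_1(u)^2\cos^2\frac{\pi u}2\Big)du<\infty ,
\]
where $E_0$ and $E_1$ are the sums of $k\alpha_k/(u^2-k^2)$ over the even and the odd $k\le2\nu$, respectively. At least one of them is a nonzero rational function with denominator of degree at most $2\nu$. Its modulus is at least a positive multiple of $u^{-2\nu}$ for large $u$. Since $\theta-4\nu>-1$, the integral diverges, a contradiction.
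\end{proof}

\section{Comparison with numerical experiments}\label{sec:num}

We have made no new computations, but the tables in \cite[\S5]{NSV} can be compared with our results. For $f=|t|^\theta$ they show no outlier when $\theta=1$, and two outliers when $\theta=7/2$ or $9/2$. These are the values of $2\nu$.

For $\theta=3$ and $n=256,512,\ldots,4096$, the reported largest eigenvalues are $6.4$, $7.4$, $8.5$, $9.8$ and $11.2$. Their square roots increase by about $0.2$ each time $n$ doubles, which is consistent with logarithmic growth. Only two eigenvalues exceed $2$ at these sizes. This does not contradict statement 3, because the growth is very slow: at $n=4096$ the main term of (\ref{growth}) is only about $0.7/j$.

\section{Concluding remarks}\label{sec:final}

For even symbols comparable to $|t|^\theta$, the lower spectral bound follows from counting coefficients in residue classes. The upper bound follows from the decay of $\sqrt r\,(r^s-1)/(r^2-1)$ at zero and at infinity. This decay is lost exactly at the orders $3,7,11,\ldots$, where the number of eigenvalues above any sufficiently large fixed threshold is of order $\log n$. At all other orders exactly $2\lfloor(\theta+1)/4\rfloor$ eigenvalues are unbounded. We have not tried to optimize the constants, and we have not considered symbols with several zeros.

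\end{document}
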